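# The Value of Adaptivity in Randomized Smoothing: A Sharp Limit for Multi-Step Masking Defences

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Randomized Smoothing (ARS) uses input-dependent masks to avoid the $\sqrt d$ loss that randomized smoothing suffers against $L_\infty$ attacks. We determine how much this adaptivity can be worth, over all tasks, mask models, and numbers of steps. A defence on $[0,1]^d$ whose noise precisions sum to $B$ certifies radii of order $1/\sqrt B$. We show that one random, input-independent mask approximates its predictions on every input with total precision $\exp(B/8+z\sqrt B/2)\cdot\mathrm{poly}(B)\log^4 d$, where $z$ is a Gaussian quantile set by the tolerated error. Both terms of the exponent are optimal until the trivial bound $dB$ takes over, and the original two-step architecture attains them. Some power of $\log d$ is necessary. Consequently, at a fixed confidence level, adaptivity can raise a polynomially small certified radius to order $1/\sqrt{\log d}$ and no further. We find the leading constant.

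## 1 Introduction

Randomized Smoothing (RS) certifies a classifier by adding noise to its input (Lécuyer et al., 2019; Cohen et al., 2019). Against $L_\infty$ attacks on $d$ pixels, its radius decays as $d^{-1/2}$. This decay persists for broad families of input-independent noise (Blum et al., 2020; Kumar et al., 2020).

Lyu et al. (2024) get around these lower bounds with ARS. A first noisy view of the image selects a mask, and a second view spends its precision on the selected pixels. They measure the benefit against a static mask, and their analysis allows any number of steps. This leaves open how far the approach can go. Could enough steps certify a dimension-free radius on a task where static masks cannot?

We show that if static masks certify only a polynomially small radius, the best possible outcome is to replace $\sqrt d$ by $\sqrt{\log d}$. This follows from a two-term formula for the cost of removing adaptivity from a masking defence (§2). The best bound we can extract from earlier work is $(B\log d)^{O(B)}$, for binary images. Ours takes $\log d$ out of the base of the exponential and identifies the exponent.

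The upper bound runs the defence many times on a blank image, and adds up the masks from those runs (§3). The difficulty is to reweight the runs. Their likelihood ratios depend on the exact value of every pixel touched, and even a constant budget can touch all $d$ pixels. We construct substitute weights that need only a $\mathrm{poly}(B,\log d)$ factor of extra precision.

Two explicit benchmarks give the lower bounds (§4). On the first, the two-step architecture of Lyu et al. matches both terms of the exponent. On the second, adaptivity has unbounded value at a constant budget.

## 2 Theory for the Value of Adaptivity

We review the closest results (§2.1) and define the defences under comparison (§2.2). We then state the main result (§2.3) and translate it into certified radii (§2.4). Logarithms are natural, $\Phi$ is the standard Gaussian CDF, and $C$ denotes an absolute constant that may change between lines.

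### 2.1 Related Work: Randomized Smoothing, Adaptive Sensing, and Noisy Decision Trees

**Adaptive Randomized Smoothing** (Lyu et al., 2024) certifies a sequence of noisy steps by composing Gaussian differential privacy guarantees. Privacy filters (Smith and Thakurta, 2022) let the split of the budget adapt too, and Shpilevskiy et al. (2025) use them for many-step diffusion defences. These works prove soundness. They do not bound the gain over non-adaptive defences.

**Adaptive Sensing** studies Gaussian measurements under a total precision budget. Its lower bounds concern particular problems, such as sparse estimation and detection (Arias-Castro et al., 2013; Castro, 2014). Our exponent also appears in channel coding, as the number of nats that a Gaussian channel carries with a given energy (Polyanskiy et al., 2011). Our first benchmark uses the orthogonal codes from that theory.

**Noisy Decision Trees** (Ben-David and Blais, 2020) are the Boolean counterpart of masking defences: a query with bias $\gamma$ costs $\gamma^2$. Girish et al. (2021) bound the level-$\ell$ Fourier $L_1$ norm of a cost-$B$ tree by $O(B)^{\ell/2}(\ell\log d)^{(\ell-1)/2}$. Sampling monomials of degree $O(B)$ then leads to the $(B\log d)^{O(B)}$ bound above.

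Pednekar and Podder (2026) convert noisy trees to exact ones with logarithmic overhead. The resulting tree is still adaptive, and reading all its branches costs $d^{O(B)}$. Our Lemma B.1 is a version of their result, and the idea of tracking the best payoff of an exact-query algorithm is theirs. We prove the version we need and claim no novelty for it.

**Other Tools.** Importance sampling needs a number of samples exponential in the typical log-weight (Chatterjee and Diaconis, 2018). Conditioning on a Gaussian observation removes correlations from a prior (Eldan, 2020). Rectangle estimates show that weak correlations are hard to detect with little communication (Chakrabarti and Regev, 2012). We use all three ideas. The main new step is Lemma 3.1, which makes the weights computable without increasing their exponent.

### 2.2 Masking Defences and Their Budget

Inputs are $X\in[0,1]^d$ with $d\ge2$, and the label set $\mathcal Y$ has $c\ge2$ elements. A **masking defence** $\mathcal M$ draws a seed independent of $X$ and takes any finite number of steps. Step $t$ chooses $w_t\in[0,1]^d$ and $s_t>0$ as measurable functions of the seed and of $m_{<t}$, and observes
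$$m_t=w_t\odot X+\mathcal N(0,s_t^2I).$$
The output label is a measurable function of the seed and all observations.

Step $t$ spends *precision* $w_{t,i}^2/s_t^2$ on pixel $i$. The defence has **budget** $B$ if $\sum_{t,i}w_{t,i}^2/s_t^2\le B$ on every run. The ARS analysis, with a privacy filter when the split adapts, certifies the $L_\infty$ radius
$$r_X=\frac{\Phi^{-1}(\underline{p_+})-\Phi^{-1}(\overline{p_-})}{2\sqrt B},\tag{1}$$
where $\underline{p_+}$ and $\overline{p_-}$ bound the top two class probabilities. The two-step architecture of Lyu et al. (2024, Proposition 2.4) has an unmasked first step and $B=d(\sigma_1^{-2}+\sigma_2^{-2})$.

A defence is **oblivious** if it has one step, so that its mask depends only on the seed. It is **static** if its mask and noise level are also fixed. We write $P_{\mathcal M}(X)$ for the distribution of the output label.

### 2.3 The Cost of Removing Adaptivity

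We begin with a simulation that applies to every masking defence.

**Proposition 2.1 (Oblivious simulation).** *Let $\mathcal M$ be a masking defence with budget $B$, and put $\bar B=\lceil B\rceil+1$. For all $z\in\mathbb R$ and $\eta\in(0,1)$, there is an oblivious defence $\mathcal M'$ with budget at most*
$$C(\bar B/\eta)^{10}\,\log^4 d\;\Big(1+e^{\bar B/8+z\sqrt{\bar B}/2}\Big)$$
*such that, for every $X\in[0,1]^d$,*
$$\mathrm{TV}\big(P_{\mathcal M'}(X),P_{\mathcal M}(X)\big)\le(1-1/c)\,\Phi(-z)+3c\eta .$$
*There is also a static defence with budget $dB$ that reproduces $P_{\mathcal M}$ exactly.*

*Proof.* See §3. ∎

In the other direction, two steps can force almost this cost.

**Proposition 2.2 (Two-step separation).** *Let $B\ge2$ satisfy $B>4c\log B+1$, and put $\rho=\frac12\sqrt{B-4c\log B-1}$. Let $S$ be a power of two with $(c+1)SB\le d$. There are images $X^{j,y}\in\{0,1\}^d$ with label $y$, for $j\in[S]$ and $y\in\mathcal Y$, such that:*

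*(a) A two-step defence with budget $B$ and an unmasked first step is correct on each image with probability at least*
$$\frac1c+\Big(1-\frac1c\Big)\Phi\Big(\rho-\sqrt{2\log(SB)}\Big)-\frac{c+1}{B}.$$

*(b) Every oblivious defence with budget $B'$ has average accuracy at most $1/c+\sqrt{B'/(4cS)}$.*

*Proof.* See §4.1. ∎

Fix $c$ and a tolerance $\epsilon\in(0,1-1/c)$. Let $B^*(B,d)$ be the infimum of the budgets $B'$ with the following property: every masking defence with budget $B$ is within total variation $\epsilon$, on all inputs, of some oblivious defence with budget $B'$.

**Theorem 2.3 (Main result: the value of adaptivity).** *Define $z$ by $(1-1/c)\Phi(-z)=\epsilon$. For all sufficiently large $B$ and $d$,*
$$\log B^*(B,d)=\min\Big\{\frac B8+\frac{z\sqrt B}{2},\ \log d\Big\}\pm O(\log B+\log\log d).$$
*All implied constants depend only on $c$ and $\epsilon$.*

*Proof.* Write $E(B)=B/8+z\sqrt B/2$. For the upper bound, apply Proposition 2.1 with $z+B^{-1/2}$ in place of $z$. Some $\eta=\Theta(B^{-1/2})$ then makes the error at most $\epsilon$. Hence
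$$B^*(B,d)\le\min\big\{O(B^{15}\log^4d)\,e^{E(B)},\ dB\big\}.$$

For the lower bound, $B^*$ is nondecreasing in $B$, and $E(\log^2d)\ge\log d$ for large $d$. So we may assume $B\le\log^2d$. Let $S$ be the largest power of two with
$$(c+1)SB\le d\qquad\text{and}\qquad\sqrt{2\log(SB)}\le\rho+z-B^{-1/2}.$$
Then $\log S\ge\min\{E(B),\log d\}-O(\log B)$. For large $B$, the defence of Proposition 2.2(a) has accuracy at least
$$\frac1c+\Big(1-\frac1c\Big)\Phi(-z+B^{-1/2})-\frac{c+1}B\ \ge\ \frac1c+\epsilon+\frac1B .$$
An oblivious defence within $\epsilon$ of it has accuracy at least $1/c+1/B$. By Proposition 2.2(b), its budget is at least $4cS/B^2$. ∎

### 2.4 The Largest Radius against $L_\infty$-Bounded Adversaries

The certification procedure of Cohen et al. (2019), which Lyu et al. follow, sets $\overline{p_-}=1-\underline{p_+}$. With a fixed Monte Carlo sample size and failure probability, $\underline{p_+}$ never exceeds some $\bar p\in(1/2,1)$. Following Equation (1), we call $(X,y)$ *certified at radius $r$* if
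$$\Phi^{-1}\big(\min\{\mathbb P(\mathcal M(X)=y),\ \bar p\}\big)\ge r\sqrt B .$$
Certified accuracy is the probability of this event under the data distribution.

**Corollary 2.4 (Radius threshold).** *Fix $c$, $\bar p$, $a\in(0,1/2)$ and $\kappa\in(0,1)$, and let*
$$r^*=\frac{\Phi^{-1}(\bar p)}{4\sqrt{a\log d}} .$$
*As $d\to\infty$:*

*(a) On any data distribution, if a masking defence has certified accuracy $A$ at radius $(1+\kappa)r^*$, then some static defence has certified accuracy at least $A-o(1)$ at radius $d^{-a}$.*

*(b) On some data distribution, a two-step defence has certified accuracy $1$ at radius $(1-\kappa)r^*$, while every oblivious defence has certified accuracy at most $1/c+o(1)$ at radius $d^{-a}$.*

*Proof.* See Appendix B.4. *Sketch:* For (a), simulate, amplify by majority vote, and fix a good seed. For (b), use Proposition 2.2. ∎

**Important remarks.** **1.** As $a\to1/2$, the threshold tends to $\Phi^{-1}(\bar p)/\sqrt{8\log d}$. This is the limit for tasks on which static masks suffer the full curse of dimensionality. **2.** No bound depends on the number of steps or on the mask model. Extra steps may help on a particular task, but two steps already attain the extremal gain. **3.** The constant $1/8$ comes from the pixel range. Each pixel is within $1/2$ of grey, so one unit of precision reveals at most $\frac12(\frac12)^2$ nats.

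## 3 One-Step Simulation of Multi-Step Defences

Fix $\mathcal M$, $z$ and $\eta$ as in Proposition 2.1. Shift pixel values to $[-\frac12,\frac12]$, so that the blank grey image is $0$. For large absolute constants $C_1$ and then $C_2$, set
$$J=\lceil C_1(\bar B/\eta)^2\rceil,\quad K=\lceil C_2(\bar B/\eta)^6\log^4(d\bar B/\eta)\rceil,\quad\gamma^{-2}=dJK,\quad n=\bar B\gamma^{-2}.\tag{2}$$
The simulator has four components.

**Budget Quantization:** Give each pixel a process $Y_i(\tau)=\tau X_i+W_i(\tau)$, where the $W_i$ are independent Brownian motions. Observing pixel $i$ with precision $\tau$ is equivalent to seeing the next increment of $Y_i$ of length $\tau$. Given $Y_i$ at two times, the path between them is a Brownian bridge whose law does not depend on $X$. It can therefore be generated from the seed. This has three consequences.

First, observing every $Y_i(B)$ suffices to run $\mathcal M$, which proves the $dB$ bound. Second, any list of observations chosen from the seed alone can be merged into one oblivious step with the same total precision.

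Third, we can buy increments of length $\gamma^2$ as they are needed, and bridge within them. This takes at most $B\gamma^{-2}+d\le n$ purchases. After padding, $\mathcal M$ is therefore a **walk**: for $t=1,\dots,n$, it chooses a pixel $i_t$ from its seed and $u_{<t}$, and receives an answer $u_t\sim\mathcal N(\gamma X_{i_t},1)$.

**Proxy Runs:** Alongside each query, take an independent *side observation*
$$v_t\sim\mathcal N(\sqrt K\gamma X_{i_t},\,1),$$
which is hidden from the walk. For a finitely supported prior $\mu$ on images, define
$$\mu_t(x)\propto\mu(x)\prod_{s\le t}e^{-(v_s-\sqrt K\gamma x_{i_s})^2/2},\qquad\hat X_t=\sum_x\mu_{t-1}(x)\,x_{i_t}.$$
Thus $\hat X_t\in[-\frac12,\frac12]$ forecasts the queried pixel from earlier side observations. We compare three ways to answer the walk.

| Run | Law of the answer $u_t$ |
|---|---|
| True | $\mathcal N(\gamma X_{i_t},1)$ |
| Proxy | $\mathcal N(\gamma\hat X_t,1)$ |
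| Blank | $\mathcal N(0,1)$ |

Let $\hat P_\mu(X)$ be the label distribution of a proxy run. The forecasts can be poor on most pixels, yet the label distribution is almost unchanged.

**Lemma 3.1 (Proxy accuracy).** *There is a random prior $\mu$, taking finitely many values, such that $\mathbb E_\mu\,\mathrm{TV}(\hat P_\mu(X),P_{\mathcal M}(X))\le2c\eta$ for every $X\in[-\frac12,\frac12]^d$.*

*Proof.* See Appendices B.1–B.3. ∎

**Masking:** Set
$$\Theta=\eta^{-1}e^{\bar B/8+z\sqrt{\bar B}/2},\qquad N=\lceil\Theta/\eta^2\rceil .$$
The simulator draws $\mu$ from Lemma 3.1, and generates $N$ independent blank runs. The pixels queried in a blank run do not depend on $X$. All side observations can therefore be taken in one oblivious step, with budget $NnK\gamma^2=NK\bar B$. This is within the bound of Proposition 2.1.

**Output Averaging:** For fixed $X$ and $\mu$, the density of a proxy run with respect to a blank run is
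$$\hat L=\exp\sum_{t\le n}\big(\gamma\hat X_tu_t-\tfrac12\gamma^2\hat X_t^2\big).$$
The simulator can compute $\hat L$ from what it has observed. For each run it forms $\Xi=\hat L\,\mathbf 1\{\hat L\le\Theta\}\,e_y$, where $e_y\in\mathbb R^c$ is the basis vector of the run's label. It averages these vectors, takes the Euclidean projection onto the probability simplex, and samples a label from the result.

*Proof of Proposition 2.1.* It remains to bound the error. In a proxy run, write $u_t=a_t+\zeta_t$, where $a_t=\gamma\hat X_t$ and the $\zeta_t$ are fresh standard Gaussians. Then
$$\log\hat L=\sum_{t\le n}(a_t\zeta_t+a_t^2/2),\qquad\sum_{t\le n}a_t^2\le\bar B/4 .$$
Choose $a_{n+1}\ge 0$ to bring the sum of squares to exactly $\bar B/4$, and put $L'=\exp(a_{n+1}\zeta_{n+1}+a_{n+1}^2/2)$. By Fact A.2, $\log(\hat LL')\sim\mathcal N(\bar B/8,\bar B/4)$. Since $\mathbb E[1/L']=1$, we have $\mathbb P(L'<\eta)\le\eta$. The proxy probability $\tau$ of $\{\hat L>\Theta\}$ is therefore at most $\Phi(-z)+\eta$.

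Given $\mu$, the vector $q=\mathbb E\,\Xi$ is $\hat P_\mu(X)$ with mass $\tau$ removed. Its projection onto the simplex is $q'=q+(\tau/c)\mathbf 1$, so $\mathrm{TV}(q',\hat P_\mu(X))\le(1-1/c)\tau$.

Finally, $\mathbb E\|\Xi\|_2^2\le\Theta$ and projection is a contraction. The projected average is thus within expected Euclidean distance $\eta$ of $q'$. With Lemma 3.1, the total error is at most
$$(1-1/c)\Phi(-z)+\eta+\tfrac12\sqrt c\,\eta+2c\eta\ \le\ (1-1/c)\Phi(-z)+3c\eta.\qquad∎$$

## 4 Benchmarks

Both benchmarks are synthetic and are analyzed by proof. In each, one part of the image points to the place where the label is stored.

### 4.1 Hadamard Benchmark: Classification with Informative Backgrounds

Let $H_1,\dots,H_S\in\{\pm1\}^S$ be the rows of a Hadamard matrix. The image $X^{j,y}$ contains a table of $S$ cells with $c$ pixels each. Pixel $y$ of cell $j$ equals $1$, and the rest of the table is $0$. The background holds $R=\lfloor(d-cS)/S\rfloor$ copies of $(1+H_j)/2$. Any remaining pixels are $0$. Note that $RS\ge d-(c+1)S\ge d(1-1/B)$.

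*Proof of Proposition 2.2.* (a) The first step spreads precision $B_1=B-4c\log B$ evenly over the image. Centre the observed background and correlate it with each repeated codeword. After normalization, this gives $S$ independent unit-variance Gaussians. The one for $j$ has mean $\frac12\sqrt{RSB_1/d}\ge\rho$, and the others have mean $0$. Select the largest. With $\theta=\sqrt{2\log(SB)}$, the selection is correct with probability at least
$$\Phi(\rho-\theta)-S\,\Phi(-\theta)\ge\Phi(\rho-\theta)-1/B .$$

The second step spends precision $4\log B$ on each pixel of the selected cell, and outputs the position of the largest observation. In the correct cell, it errs with probability at most $c\,\Phi(-\sqrt{2\log B})\le c/B$. In any other cell, its output is uniform. These estimates give (a).

(b) Let $\tau_{j,y}$ be the expected precision that an oblivious defence spends on pixel $y$ of cell $j$. Let $X^j$ be the image with background $j$ and an all-zero table. By Fact A.4, the label distributions on $X^{j,y}$ and $X^j$ are within total variation $\sqrt{\tau_{j,y}}/2$. On $X^j$, the probability of label $y$ averages to $1/c$ over $y$. Since $\sum_{j,y}\tau_{j,y}\le B'$, Jensen's inequality gives (b). ∎

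### 4.2 Index Benchmark: Classification at a Constant Budget

An exact Boolean decision tree of depth $B$ can be made non-adaptive with $2^B$ reads, whatever the dimension. Masking defences admit no dimension-free bound. We show this with a variant of the approximate index function of Ben-David and Blais (2020).

**Proposition 4.1 (The dimension factor is necessary).** *For $c=2$ and each $\epsilon\in(0,1/2)$, there is a constant $B_0$ with $B^*(B_0,d)=\Omega((\log d)^{1/5})$.*

*Proof.* Let $m$ be the largest odd integer with $m+2^m\le d$, and store signs as pixel values $0$ and $1$. Draw the label $y\in\{\pm1\}$ and a string $g\in\{\pm1\}^m$ uniformly. The image has an address block $x=yg$, and a table whose entry $b\in\{\pm1\}^m$ is $\mathrm{sign}\langle b,g\rangle$.

An adaptive defence spreads precision $B_0/2$ over the address block and rounds the result to $b$. The signs $b_i$ agree with $x_i$ independently, each with probability $1/2+\Omega(\sqrt{B_0/m})$. By Hoeffding's inequality, $\langle b,x\rangle>0$ with probability $1-e^{-\Omega(B_0)}$, and entry $b$ then equals $y$. The second step reads this entry with precision $B_0/2$. For large $B_0$, any defence within $\epsilon$ of this one has accuracy $1/2+\Omega(1)$.

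Now take an oblivious defence with budget $B'$ and fix its seed. The two possible laws of a binary pixel observed with precision $\tau$ are within total variation $\sqrt\tau$. The observation can thus be generated by looking at the pixel with probability at most $\sqrt\tau$, and otherwise sampling from the common part of the two laws. So the defence uses the address block only through $x_I$, where $I$ is independent of the image and $\mathbb E|I|\le\sqrt{mB'}$.

Given $I$, flip $y$ and the coordinates of $g$ in $I$. This preserves the uniform distribution and $x_I$. Entry $b$ changes only if $|\sum_{i\notin I}b_ig_i|\le|\sum_{i\in I}b_ig_i|$, which has probability $O(\sqrt{|I|/m})$ by binomial anticoncentration. By Fact A.4, the expected KL divergence between the two views is $O(B'(B'/m)^{1/4})$. Accuracy $1/2+\Omega(1)$ requires this to be $\Omega(1)$, so $B'=\Omega(m^{1/5})$. ∎

## 5 Discussion

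**Limitations:** The results are asymptotic, and the polynomial factors are large. The experiments of Lyu et al. use $B=d/\sigma^2$, far above $8\log d$, so our bound does not restrict further gains in that regime. The simulator's mask is explicit, but its classifier uses a prior obtained by a separation argument and need not be efficient. We treat masking steps, whereas the general ARS theorem also allows nonlinear steps of bounded sensitivity. Corollary 2.4 holds the confidence cap $\bar p$ fixed as $d$ grows. At a constant budget, the right power of $\log d$ lies between $1/5$ and $4$ and remains open.

**Implications:** At fixed confidence, masking can certify a dimension-free radius only on tasks where some static mask already certifies $d^{-o(1)}$. On other tasks, reaching such a radius needs another kind of step, another certificate, or a confidence level that grows with $d$. Longer chains of masks and stronger mask models are not enough.

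To conclude: the largest possible value of adaptive masking is set, to second order, by the information that its budget can carry through a Gaussian channel. It is enough to replace $\sqrt d$ by $\sqrt{\log d}$ in a certified radius, and two steps achieve this.

## A Probability Background

Call $Z$ *$s$-subgaussian* if $\mathbb Ee^{\theta Z}\le e^{\theta^2s/2}$ for all real $\theta$. We use four standard facts.

**Fact A.1.** If $Z$ is $s$-subgaussian, then $|\mathbb E[Z\mid E]|\le\sqrt{2s\log(1/\mathbb P(E))}$ for every event $E$ of positive probability. This follows by optimizing $\theta$ in $e^{\theta\mathbb E[Z\mid E]}\le\mathbb Ee^{\theta Z}/\mathbb P(E)$.

**Fact A.2.** Let $\zeta_t$ be fresh standard Gaussians, and let $a_t$ depend only on the past. Then $\exp(\theta\sum a_t\zeta_t-\frac12\theta^2\sum a_t^2)$ has mean one. Hence $\sum a_t\zeta_t$ is $s$-subgaussian if $\sum a_t^2\le s$ always. It is exactly $\mathcal N(0,s)$ if $\sum a_t^2=s$ always.

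**Fact A.3.** A random word from a prefix-free set over $A$ letters has entropy at most $\log A$ times its expected length.

**Fact A.4.** Suppose an adaptive Gaussian procedure spends total precision $\tau_i$ on pixel $i$. The KL divergence between its views on $X$ and $X'$ is $\frac12\sum_i\mathbb E_X[\tau_i](X_i-X_i')^2$. For any distributions, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.

## B Proofs

We keep the parameters of Equation (2). Let $G=\lceil\sqrt{K\bar B}/\eta\rceil$, and let $\mathcal G$ be the set of midpoints of $G$ equal subintervals of $[-\frac12,\frac12]$. All priors below live on $\mathcal G^d$. Put
$$\Lambda=\log(dG+4)+\log\gamma^{-2}.$$
A *tree* $T$ is a deterministic algorithm that adaptively reads distinct pixels of $x\in\mathcal G^d$ exactly, and outputs $T(x)\in\{\pm1\}$. We write $|T|(x)$ for its number of reads. Trees appear only in the analysis.

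### B.1 Comparing Walks with Trees

**Lemma B.1 (after Pednekar and Podder).** *Let $V(x)$ be the probability that a walk with at most $n$ queries outputs a given label on $x$. For every prior $\mu$, function $f:\mathcal G^d\to\mathbb R$ and $\beta>0$, some tree $T$ satisfies*
$$\mathbb E_{x\sim\mu}[fV]\le\mathbb E_{x\sim\mu}\big[fT-\beta|T|\big]+C\beta\bar B\Lambda .$$

*Proof.* **The potential.** A *node* $h$ is a list of distinct pixels with their values. A *policy* $\pi$ assigns to each node a distribution over actions: read a new pixel, or stop with output $+1$ or $-1$. Every policy is a mixture of trees. Conversely, every mixture of trees acts on each input like the policy given by its conditional action probabilities.

Let $\pi_x$ be the law of the action sequence on input $x$, and let $H$ denote entropy. With $\lambda=\beta/\Lambda$, define for nonnegative measures $\nu$
$$F(\pi,x)=\mathbb E_{\pi_x}\big[f(x)\cdot\text{output}-2\beta\cdot\text{reads}\big]+\lambda H(\pi_x),$$
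$$F_\nu(\pi)=\sum_x\nu(x)F(\pi,x),\qquad\Psi(\nu)=\max_\pi F_\nu(\pi).$$
Stopping at once gives the first bound below. Fact A.3 gives $H(\pi_x)\le\Lambda(\mathbb E[\text{reads}]+1)$, and hence the second:
$$\Psi(\nu)\ge\Big|\sum_x\nu(x)f(x)\Big|,\qquad\Psi(\mu)\le\max_T\mathbb E_{x\sim\mu}\big[fT-\beta|T|\big]+\beta.\tag{3}$$

Let $\nu$ be a probability measure. Define by backward induction
$$Q(h,\pm1)=\pm\mathbb E_\nu[f\mid h],\qquad Q(h,\text{read }i)=-2\beta+\mathbb E_\nu[W(h,i,x_i)\mid h],$$
$$W(h)=\lambda\log\sum_ae^{Q(h,a)/\lambda}.$$
Let $\pi^*(a\mid h)=e^{(Q(h,a)-W(h))/\lambda}$, and take $\pi^*$ uniform at nodes of $\nu$-probability zero. Under any policy $\pi$, the conditional law of $x$ at $h$ is $\nu(\cdot\mid h)$. Summing $Q-W$ along a run therefore telescopes in expectation, and gives
$$F_\nu(\pi)=W(\emptyset)-\lambda D,\qquad D=\mathbb E_{x\sim\nu}\mathrm{KL}(\pi_x\|\pi_x^*).\tag{4}$$
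So $\pi^*$ is optimal for $\nu$, and all its action probabilities are positive.

**Splicing two policies.** Fix a pixel $i$, a policy $\pi$ with positive action probabilities, and a set $E\subseteq\mathcal G$. We build an algorithm that imitates $\pi$ if $x_i\in E$ and $\pi^*$ otherwise, but rarely needs an extra read of $x_i$.

Write $\pi(h)$ for the product of the action probabilities along $h$, and $\pi(ha)=\pi(h)\pi(a\mid h)$. Define, also for sequences of the form $ha$,
$$\chi(h)=\pi(h)\min_{h'\text{ prefix of }h}\frac{\pi^*(h')}{\pi(h')},$$
where the prefixes include $\emptyset$ and $h$. Then $\chi\le\min\{\pi,\pi^*\}$ and $\sum_a\chi(ha)\le\chi(h)$.

The algorithm starts *undecided*. At an imitated node $h$, it takes action $a$ with probability $\chi(ha)/\chi(h)$. With the remaining probability, it reads $x_i$, learns its target $\bar\pi\in\{\pi,\pi^*\}$, and becomes *decided*. Once decided, at this and all later nodes, it takes action $a$ with probability proportional to $\bar\pi(ha)-\chi(ha)$. Repeated reads of pixel $i$ are skipped.

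By induction, a node $h$ consistent with $x$ is reached undecided with probability $\chi(h)$, and decided with probability $\bar\pi(h)-\chi(h)$. Indeed, after the possible switch at $h$, the decided mass is $\sum_a(\bar\pi(ha)-\chi(ha))$. So the imitated sequence has law $\bar\pi_x$.

Let $\ell_t$ be the ratio $\pi^*/\pi$ after $t$ actions, which is a martingale under $\pi_x$. The probability of ever deciding is $P_x=\mathbb E_{\pi_x}[1-\min_t\ell_t]$. Now $1-\ell\le2(1-\sqrt\ell)_+$, and $(1-\sqrt{\ell_t})_+$ is a submartingale. Doob's $L^2$ inequality and Fact A.4 give
$$P_x\le4\big(\mathbb E_{\pi_x}(1-\sqrt{\ell_{\rm end}})^2\big)^{1/2}\le4\sqrt{\mathrm{KL}(\pi_x\|\pi_x^*)}.\tag{5}$$

The imitated sequence is determined by the actual sequence and one extra symbol $Z$. This symbol says "never decided", or else gives the position of $i$ in the imitated sequence, or its absence. Hence
$$H(Z)\le P_x\log(e/P_x)+P_x\log(d+1)\le2\Lambda P_x+\gamma^2,$$
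using $P\log(e\gamma^2/P)\le\gamma^2$. The algorithm makes at most one extra read, and only if it decides. Its score on $x$ is thus at least $F(\bar\pi,x)-4\beta P_x-\lambda\gamma^2$.

Put $\Delta_b=\sum_{x:x_i=b}\nu(x)\big(F(\pi,x)-F(\pi^*,x)\big)$, and choose $E=\{b:\Delta_b>0\}$. The spliced algorithm cannot beat $\pi^*$ on $\nu$. With Equations (4) and (5), this gives
$$\sum_b(\Delta_b)_+\le16\beta\sqrt D+\lambda\gamma^2,\qquad\sum_b\Delta_b=-\lambda D.\tag{6}$$

**One noisy query.** Let $L_u(b)=e^{\gamma bu-\gamma^2b^2/2}$, with minimum $l$ and maximum $l+o$ over $b\in\mathcal G$. Let $\nu_u(x)=\nu(x)L_u(x_i)$, and take $\pi$ to be the positive optimal policy for $\nu_u$. By Equation (6),
$$\Psi(\nu_u)-F_{\nu_u}(\pi^*)=\sum_bL_u(b)\Delta_b\le-l\lambda D+o\big(16\beta\sqrt D+\lambda\gamma^2\big)\le\frac{64\beta\Lambda o^2}{l}+o\lambda\gamma^2 .$$
We have $l\ge e^{-|u|-1}$ and $o\le2\gamma(|u|+1)e^{|u|+1}$. For $u\sim\mathcal N(0,1)$, we also have $\mathbb E\nu_u=\nu$. By homogeneity, every nonnegative measure $\nu$ therefore satisfies
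$$\mathbb E\,\Psi(\nu_u)\le\Psi(\nu)+C\beta\Lambda\gamma^2\,\nu(\mathcal G^d).$$

**Summing over the walk.** In a blank run, let $\nu_t(x)=\mu(x)\prod_{s\le t}L_{u_s}(x_{i_s})$, which has expected mass one. Let $g\in\{0,1\}$ indicate the given label. Changing measure and using Equation (3),
$$\mathbb E_{x\sim\mu}[fV]=\mathbb E\Big[g\sum_x\nu_n(x)f(x)\Big]\le\mathbb E\,\Psi(\nu_n)\le\Psi(\mu)+C\beta\Lambda\bar B .$$
The second part of Equation (3) finishes the proof. ∎

### B.2 Later Queries Cannot Detect the Forecast Errors

Consider a blank run of at most $n$ queries, with a fixed seed and an image $X\sim\mu$. The answers $u=(u_t)$ are independent of $X$, and $\hat X_t=\mathbb E[X_{i_t}\mid u,v_{<t}]$. To first order, the true and proxy likelihood ratios differ by
$$\xi=\gamma\sum_t(X_{i_t}-\hat X_t)\,u_t .$$
This variable need not be small. The next lemma shows that it is nearly uncorrelated with the outcome of any continuation.

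**Lemma B.2 (Forecast errors).** *Let $V(u,x)$ be measurable, with each $V(u,\cdot)$ as in Lemma B.1. Then*
$$\mathbb E\,\big|\mathbb E[\xi\,V(u,X)\mid X]\big|\le C\bar B\Lambda^2/\sqrt K .$$

*Proof.* **Rectangles.** We first show that, for events $A$ about $u$ and $E$ about $X$ of positive probability,
$$\big|\mathbb E[\xi\mid A\cap E]\big|\le\sqrt{2/K}\,\log\frac1{\mathbb P(A\cap E)}.\tag{7}$$
Let $a_t=\gamma\,\mathbb E[X_{i_t}-\hat X_t\mid u,E]$. It depends on $u$ only through $i_1,\dots,i_t$, and so only through $u_{<t}$.

Fix $u$. The innovations $\iota_t=v_t-\sqrt K\gamma\hat X_t$ are martingale differences for the filtration of the $v_t$. By Hoeffding's lemma and $K\gamma^2\le1$, each is conditionally $2$-subgaussian. Hence $\sum_ta_t\iota_t$ is $2\|a\|_2^2$-subgaussian. Its mean given $E$ is $\sqrt K\|a\|_2^2$, because the side noise is independent of $X$. Fact A.1 gives
$$\|a\|_2^2\le\frac4K\log\frac1{\mathbb P(E)}\qquad\text{for every }u .$$

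Now let $u$ be random. By independence, $\mathbb E[\xi\mid A\cap E]=\mathbb E[\sum_ta_tu_t\mid A]$. Facts A.2 and A.1 bound its absolute value by
$$\sqrt{\frac8K\,\log\frac1{\mathbb P(E)}\,\log\frac1{\mathbb P(A)}} .$$
The AM–GM inequality gives Equation (7).

**Trees.** Let $s(x)\in\{\pm1\}$ be the sign of $\mathbb E[\xi V\mid X=x]$. For each $u$, apply Lemma B.1 with
$$f_u(x)=s(x)\,\mathbb E[\xi\mid u,X=x],\qquad\beta=\Lambda\sqrt{2/K}.$$
There are finitely many trees, so the resulting $T_u$ can be chosen measurably. Averaging over $u$ gives
$$\mathbb E\,\big|\mathbb E[\xi V\mid X]\big|\le\mathbb E\big[\xi\,s(X)\,T_u(X)\big]-\beta\,\mathbb E|T_u|(X)+C\beta\bar B\Lambda.\tag{8}$$

Let $\Pi$ list the (pixel, value) pairs read by $T_u$ on $X$, followed by the terminal symbol $(T_u(X),s(X))$. Each value of $\Pi$ defines an event $A\cap E$ as above. Here $A$ says that $T_u$ contains that path and output, and $E$ says that $X$ has those pixel values and that sign. By Equation (7), and Fact A.3 with $dG+4$ letters,
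$$\mathbb E\big[\xi\,s(X)\,T_u(X)\big]\le\mathbb E\big|\mathbb E[\xi\mid\Pi]\big|\le\sqrt{2/K}\,H(\Pi)\le\beta\big(\mathbb E|T_u|(X)+1\big).$$
The terms counting reads cancel in Equation (8), which leaves the stated bound. ∎

### B.3 Proof of Lemma 3.1

**One prior and one label.** Fix a prior $\mu$ and a label. Let $p(x)$ and $\hat p(x)$ be its probabilities in true and proxy runs. We claim that
$$\mathbb E_{X\sim\mu}|\hat p(X)-p(X)|\le\eta.\tag{9}$$

Take a proxy run with $X\sim\mu$. Divide it into $J$ phases of $n/J$ queries, each with budget $\delta=\bar B/J\le1$. Let $\mathcal H_j$ contain the seed, answers and side observations after $j$ phases. Proxy answers depend on $X$ only through side observations. So the law of $X$ given $\mathcal H_j$ is the posterior $\mu_{jn/J}$ of §3.

Let $U_j\in[0,1]$ be the probability of the label, given $\mathcal H_j$ and $X$, if all remaining queries receive true answers. Put
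$$\Delta_j=U_{j+1}-U_j,\qquad b_j=\mathbb E[\Delta_j\mid\mathcal H_j,X],\qquad\Sigma=\sum_{j<J}\mathbb E|b_j| .$$
Since $\mathbb E[U_0\mid X]=p(X)$ and $\mathbb E[U_J\mid X]=\hat p(X)$, it suffices to show $\Sigma\le\eta$.

Condition on $(\mathcal H_j,X)$. Let $\mathbb E^0$ be the expectation when the next phase is blank. Let $L$ and $\hat L$ be the densities of a true and a proxy phase with respect to it. By the definition of $U_j$, we have $\mathbb E^0[L\Delta_j]=0$. Therefore
$$b_j=\mathbb E^0[(\hat L-L)\Delta_j].$$

Each density has the form $e^{Z-\omega/2}$, with $Z=\sum a_tu_t$ and $\omega=\sum a_t^2\le\delta/4$. The coefficients are $a_t=\gamma X_{i_t}$ and $a_t=\gamma\hat X_t$ respectively. By Fact A.2, $Z$ is $\delta/4$-subgaussian under $\mathbb E^0$. Taylor's theorem gives
$$|e^{Z-\omega/2}-1-Z|\le\omega/2+\tfrac12(Z-\omega/2)^2e^{|Z|}.$$
Hence $L-\hat L=\xi+R$, where $\xi$ is the sum of Appendix B.2 for this phase and $\mathbb E^0R^4\le C\delta^4$. Also $\mathbb E^0\hat L^{-2}\le C$. By Cauchy–Schwarz,
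$$|\mathbb E^0[R\Delta_j]|\le\big(\mathbb E^0[R^2/\hat L]\big)^{1/2}\big(\mathbb E^0[\hat L\Delta_j^2]\big)^{1/2}\le C\delta\,\mathbb E[\Delta_j^2\mid\mathcal H_j,X]^{1/2}.$$

Since $\mathbb E^0\xi=0$, we have $\mathbb E^0[\xi\Delta_j]=\mathbb E^0[\xi U_{j+1}]$. Given $\mathcal H_j$ and the new answers, $U_{j+1}$ is the label probability on $X$ of the remaining walk. Lemma B.2 applies, with the posterior as its prior. Averaging over $(\mathcal H_j,X)$ yields
$$\mathbb E|b_j|\le C\bar B\Lambda^2/\sqrt K+C\delta\sqrt{\mathbb E\Delta_j^2}.$$

Expanding $U_{j+1}^2$ and summing gives
$$\sum_j\mathbb E\Delta_j^2=\mathbb EU_J^2-\mathbb EU_0^2-2\sum_j\mathbb E[U_jb_j]\le1+2\Sigma .$$
By Cauchy–Schwarz and $\sqrt{1+2\Sigma}\le1+\Sigma$,
$$\Sigma\le\frac{CJ\bar B\Lambda^2}{\sqrt K}+\frac{C\bar B}{\sqrt J}(1+\Sigma).$$
Choose $C_1$ so that $C\bar B/\sqrt J\le\eta/4$. With $C_1$ fixed, $\Lambda=O(\log(d\bar B/\eta)+\log C_2)$, so a large $C_2$ makes the first term at most $\eta/4$. Then $\Sigma\le\eta/2+\Sigma/4$, which proves Equation (9).

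**All grid images.** Define the vector $e_\mu$ by $e_\mu(x)=\mathrm{TV}(\hat P_\mu(x),P_{\mathcal M}(x))$ for $x\in\mathcal G^d$. Summing Equation (9) over labels gives $\langle\mu,e_\mu\rangle\le c\eta/2$ for every prior.

Some finite convex combination of the $e_\mu$ has all coordinates at most $c\eta$. Otherwise, a hyperplane would separate their convex hull from the set $\{e:e\le c\eta\mathbf 1\}$. Its normal must be nonnegative, so it can be scaled to a prior $\mu$. This prior would satisfy $\langle\mu,e_\mu\rangle\ge c\eta$, a contradiction. The convex combination defines the random prior.

**All images.** Rounding an image to the grid moves each pixel by at most $1/(2G)$. True and proxy runs spend total precision $\bar B$ and $K\bar B$ on the image. By Fact A.4, rounding changes each label distribution by at most $\sqrt{K\bar B}/(4G)\le\eta/4$. The total error is at most $c\eta+\eta/2\le2c\eta$. ∎

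### B.4 Proof of Corollary 2.4

(a) Let $r=(1+\kappa)r^*$. We may assume that some point is certified at radius $r$. This forces
$$B\le\Phi^{-1}(\bar p)^2/r^2=16a\log d/(1+\kappa)^2 .$$
Each certified point receives its label with probability at least $\Phi(r\sqrt B)$. If $B\ge1$, this is at least $1/2+\Omega(r)$. If $B<1$, replace the defence by the majority of $k$ independent runs, for an odd $k\in[1/B,1/B+2]$. The new budget is at most $3$. The success probability is again $1/2+\Omega(r)$, because the majority of $k$ coins with bias $\delta$ has bias $\Omega(\min\{1,\delta\sqrt k\})$.

Apply Proposition 2.1 with $z=\sqrt{2\log\log d}$ and $\eta=1/\log d$. The error is $O(1/\log d)=o(r)$. Take the majority of $\lceil\log^2d\rceil$ independent copies of the simulator, merged into one step. This oblivious defence has budget at most $d^{\,2a/(1+\kappa)^2+o(1)}$. By Hoeffding's inequality, it errs with probability $o(1)$, uniformly over the certified points.

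By Markov's inequality and averaging, some fixed seed has error at most $1-\bar p$ on all certified points outside a set of mass $o(1)$. Fixing that seed gives a static defence. It certifies those points at radius $d^{-a/(1+\kappa)^2-o(1)}\ge d^{-a}$.

(b) Let $B=16a\log d/(1-\kappa)^2$. Choose $a'$ with $a<a'<\min\{1/2,\ a/(1-\kappa)^2\}$, and a power of two $S=\Theta(d^{2a'})$. Take the uniform distribution on the images of Proposition 2.2. Then $\rho-\sqrt{2\log(SB)}\to\infty$, so the two-step defence eventually has success probability above $\bar p$ on every image. It certifies radius $\Phi^{-1}(\bar p)/\sqrt B=(1-\kappa)r^*$.

Now suppose an oblivious defence with budget $B'$ certifies both $X^{j,y}$ and $X^{j,y'}$ at radius $r'=d^{-a}$, for $y\ne y'$. Then $r'\sqrt{B'}\le\Phi^{-1}(\bar p)$, and the two label distributions are at total variation at least
$$2\Phi(r'\sqrt{B'})-1=\Omega(r'\sqrt{B'}).$$
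By Fact A.4, cell $j$ receives expected precision $\Omega(r'^2B')$. At most $O(d^{2a})=o(S)$ cells can do so. For every other $j$, at most one of the $c$ images is certified. The certified accuracy is therefore at most $1/c+o(1)$. ∎
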